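# Condensing Monotone Nearest Neighbor Data Domain Descriptions within a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**—A nearest neighbor one-class classifier is monotone if moving the neighbors of an accepted object closer never causes its rejection. This work shows that every such classifier can be condensed as well as set cover can be approximated. Consider $n$ objects under an arbitrary dissimilarity, with the rule given as a black box. A randomized polynomial time algorithm returns a subset that classifies these objects exactly as the whole data set does. Its expected size is at most $(1+\varepsilon)(2+\ln n)$ times the minimum size $m$, and the leading term is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For Angiulli's NNDD rule, the algorithm also lists all $z$ outliers with $\tilde O(n(m+z))$ expected distance evaluations, for fixed $\varepsilon$. Up to logarithmic factors, this is optimal in the worst case among error-free algorithms that see only distances. Two-pass algorithms, in contrast, can require linear space even when $m\le 6$. Finally, a lossy variant needs no knowledge of the rule beyond a bound on the number of neighbors.

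**Index Terms**—Data domain description, data condensation, nearest neighbor rule, outlier detection, approximation algorithms, covering problems.

## 1 Introduction

A nearest neighbor data domain description decides whether an object is normal from its distances to a stored reference set. The NNDD rule of Angiulli [1], for instance, accepts an object when the $L_r$ norm of its $k$ smallest distances is at most a threshold $\theta$. To save space and time, the reference set can be replaced by a *consistent* subset, one that gives the same decision on every training object.

Angiulli proved that a minimum consistent subset is NP-hard to find, and gave the two-pass algorithm CNNDD. That algorithm has no size guarantee. With $k=1$, on a star whose center is read last, it keeps all the leaves although the center alone suffices. Two of the problems left open in [1] are to compute subsets of nearly minimum size and to condense other nearest neighbor one-class rules.

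The obstacle is that an object may be accepted for many incomparable reasons. Two very close neighbors may be enough, and so may ten more distant ones. A small subset must coordinate these choices over all the objects. In general the resulting constraints are neither linear nor submodular, and they need not have a short description.

This work solves both problems for all monotone rules. Let $n$ be the number of objects, $m\ge1$ the minimum size of a consistent subset, and $z$ the number of outliers.

- **Size.** For every monotone rule, a consistent subset of expected size at most $(1+\varepsilon)(2+\ln n)m$ can be computed in polynomial time (Theorem 2 and Corollary 1). No threshold is relaxed. The ratio does not depend on the number of neighbors, the dimension, or the precision of the distances. Its leading term is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 1).
- **Cost.** For the NNDD rule and fixed $\varepsilon$, the subset and the exact list of outliers are found with $O(nm\log^2 n\log 2k+nz)$ expected distance evaluations. An error-free algorithm that sees only distances needs $\Omega(n(m+z))$ evaluations to list the outliers in the worst case, already for $k=2$ (Theorem 3).
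- **Passes.** The algorithm uses random access to the data. A two-pass algorithm needs $\Omega(n)$ bits of memory and output, even for $k=3$ and $m\le6$ (Theorem 4).
- **Parameters.** A random subset of expected size about $\ell$ can be chosen before the rule is known. For each monotone rule on at most $k$ neighbors and each reference subset $A$, it rejects an expected fraction $O(|A|\log(2k)/\ell)$ of the test objects beyond those that $A$ rejects. This order is optimal (Theorem 5).

The upper bounds rest on two facts. First, every rejection certifies a linear inequality, with harmonic coefficients, that all consistent subsets satisfy. Second, when the rejecting set is a random sample, the value of this inequality is controlled by an order statistic of $k$ exponential variables. Each object then costs no more than $k$ ordinary set cover elements, whatever its rule.

Section 2 discusses related work. Section 3 defines monotone rules and proves the inequality. Section 4 describes and analyzes the algorithm. Section 5 treats lower bounds and unknown parameters, and Section 6 concludes.

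## 2 Related Work

The relevant literature concerns condensation and outlier detection, covering problems, and committee selection.

Condensation was introduced by Hart [18] for labelled data. The labelled problem is much harder to approximate than set cover [17], and relaxed versions are studied in [16]. In the one-class setting, the closest result is Angiulli's logarithmic approximation for prototype-based domain description [2], which corresponds to the norm $r=\infty$. Fault-tolerant clustering [21] addresses a related question, but relaxes the threshold. Exact methods for distance-based outliers [19], such as [3], [4], [5], are often close to linear in practice, but they do not bound their cost in terms of a minimum consistent subset.

Set cover has two classical extensions with logarithmic guarantees. One is submodular cover [25], whose ratio depends on the numerical range of the function. The other is covering integer programming [20], where the ratio is $(1+o(1))\ln\Delta$ if each variable occurs in at most $\Delta$ constraints [9], [10]. The NNDD rule with finite $r$ can be put in the latter form, because the sum of the $k$ smallest numbers $a_s$ equals $\max_t\,[kt-\sum_s(t-a_s)_+]$. This route uses all pairwise distances and about $n^2$ constraints, and it gives the ratio $(2+o(1))\ln n$.

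General monotone rules fall outside both frameworks. They are the *regular* Boolean functions [13], with a different order of the variables for each constraint. No logarithmic approximation for such systems seems to have been known.

Several tools used here come from the covering literature. Multiplicative reweighting of candidates follows Clarkson [12] and Brönnimann and Goodrich [7]. Setting aside the candidates that are certain to be selected is the idea behind knapsack cover inequalities [8], [20]. Repairing a random sample is the alteration method [24]. The new ingredients are Lemmas 1 and 2.

Finally, objects can be viewed as voters who rank the candidates by distance. Stable lotteries [11] give the existence part of Theorem 5 for $k=1$. Harmonic scores were used in [6] to cope with unknown utilities, and [15] obtains a logarithmic fairness guarantee from rankings alone, for lotteries over single candidates. Theorem 5 is in the same spirit, but it concerns subsets and all $k$ nearest neighbors at once.

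## 3 Monotone Rules

Let $D$ be a set of $N$ candidates and $Y$ a set of $n$ objects to be classified. In data domain description $Y=D$. Each $y\in Y$ orders $D$ by increasing dissimilarity, with ties broken in a fixed way. Neither symmetry nor the triangle inequality is required.

Fix $1\le k\le N$. A set $S\subseteq D$ *$k$-dominates* a set $A\subseteq D$ at $y$ if
$$|S\cap B|\ \ge\ \min\{k,|A\cap B|\}$$
for every initial segment $B$ of the order of $y$. Equivalently, for each $j\le\min\{k,|A|\}$, the $j$th neighbor of $y$ in $S$ exists and comes no later than its $j$th neighbor in $A$.

A *rule* specifies, for each $y$ and each $S\subseteq D$, whether $S$ accepts or rejects $y$. It is *monotone of order $k$* if, whenever $A$ accepts $y$, so does every set that $k$-dominates $A$ at $y$. The rule may vary from object to object, and it is accessed only by calling it.

Let $\delta_S(y)$ be the vector of the $k$ smallest distances from $y$ to $S$, padded with $+\infty$ if $|S|<k$. Any test on $\delta_S(y)$ that remains satisfied when coordinates decrease is a monotone rule. Such rules are called *distance-based*. Examples are:

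- the NNDD rule $\|\delta_S(y)\|_r\le\theta$;
- a threshold on the median, a trimmed mean, or a nonnegative weighted sum of the distances;
- the multiscale rule that accepts when, for some $j$, the $j$th distance is at most $\theta_j$;
- a lower threshold on a sum of nonnegative decreasing kernels;
- a majority vote, or any other monotone combination, of such rules under the same dissimilarity.

The class is very large. Distinct $k$-subsets with the same sum of ranks do not dominate one another. A single object therefore has at least $2^{\binom Nk/(kN)}$ possible rules.

An object is an *inlier* if $D$ accepts it, and an *outlier* otherwise. Every subset of $D$ rejects the outliers. A subset is thus *consistent* exactly when it accepts all the inliers. Let $m$ be the minimum size of a consistent subset. The trivial case $m=0$ is excluded. Taking the first $k$ candidates of every object shows that $m\le nk$.

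The following bound sets the target. It combines the reduction from dominating set in [1] with the known hardness of set cover.

**Theorem 1.** For every fixed $k$, $r$, and $\alpha>0$, it is NP-hard to approximate the minimum consistent subset of the NNDD rule within $(1-\alpha)\ln n$ in general metric spaces.

*Proof.* Dinur and Steurer [14] proved that, for every $\alpha>0$, set cover is NP-hard to approximate within $(1-\alpha)$ times the natural logarithm of the instance size. Given an instance, form a graph in which the sets are a clique and each element is adjacent to the sets containing it. Its domination number equals the minimum cover size $q$, and any dominating set yields a cover that is no larger.

Add $k-1$ vertices adjacent to all others. Give adjacent vertices distance 1 and other distinct vertices distance 2. Let $\theta=k^{1/r}$, with $\theta=1$ for $r=\infty$.

A dominating set of the original graph, together with the added vertices, accepts every vertex. Conversely, a vertex outside $S$ is accepted only if it has $k$ neighbors in $S$, one of which must be an original vertex. Hence the original vertices of a consistent subset dominate the original graph, and $q\le m\le q+k-1$. The additive term is immaterial, because instances with bounded $q$ can be solved by enumeration. □

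Next it is shown what a rejection reveals. Fix $y$ and sets $H\subseteq P\subseteq D$. Let $P[j]$ consist of $P$ and the first $j$ candidates of $D\setminus P$ in the order of $y$, or all of them if there are fewer.

The *deficit* $c_y(P)$ of an inlier is the least $j\ge0$ such that $P[j]$ accepts it. Since $P[k]$ $k$-dominates $D$, the deficit is at most $k$. The deficit of an outlier is defined to be zero.

For $a\notin H$, let $\rho(a)$ be the number of elements of $P\setminus H$ that strictly precede $a$. Put $w(i)=1/i$ for $i\le k$ and $w(i)=0$ for $i>k$. For $j\ge1$, define the *prices*
$$\pi_j(a)=\begin{cases}w(j+\rho(a)),&a\notin H,\\ 0,&a\in H.\end{cases}$$

**Lemma 1.** If $P[j-1]$ does not $k$-dominate $A$ at $y$, then $\sum_{a\in A}\pi_j(a)\ge1$.

*Proof.* There is an initial segment $B$ with
$$|P[j-1]\cap B|<\min\{k,|A\cap B|\}.$$
This segment contains a candidate outside $P[j-1]$, so it contains all the $j-1$ added candidates. Writing $b=|(P\setminus H)\cap B|$, we obtain
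$$|H\cap B|+b+j\ \le\ \min\{k,|A\cap B|\}.$$
Thus $b+j\le k$, and $(A\setminus H)\cap B$ has at least $b+j$ elements. Each of them has $\rho(a)\le b$, and hence price at least $1/(b+j)$. □

Define the *reward* vector $g=\sum_{j=1}^{c_y(P)}\pi_j$, and let $h_k=1+\frac12+\dots+\frac1k$. Then $0\le g(a)\le h_k$, and $g$ vanishes on $H$.

For $j\le c_y(P)$, the set $P[j-1]$ rejects the inlier $y$, so it cannot $k$-dominate a consistent subset. Lemma 1 gives
$$\sum_{a\in A}g(a)\ \ge\ c_y(P)\qquad\text{for every consistent }A. \tag{1}$$

## 4 The Harmonic Condensation Algorithm

The algorithm HC, shown in Figure 1, maintains a weight $\lambda(a)$ for each candidate. A *sample from $\lambda$* contains each $a$ independently with probability $\min\{1,\lambda(a)\}$. Prices are always computed with $H=\{a:\lambda(a)\ge1\}$, which is contained in every sample.

```
Algorithm HC(D, Y, k, ε)
η = ε/h_k;  γ = 1/n;  T = ⌈(1 + ln N)/(ηγε)⌉;
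λ(a) = 1/N for each a in D;  Out = ∅;
draw τ uniformly from {1,...,T};
// — Learning the weights —
for t = 1,...,T
    draw a sample P_t from λ;
    draw y_t uniformly from Y;  g_t = 0;
    if (y_t is not in Out and P_t rejects y_t)
        sort D in the order of y_t;
        if (D rejects y_t) add y_t to Out;
        else g_t = reward vector of y_t and P_t;
    λ(a) = λ(a)·exp(η(g_t(a) − γ)) for each a in D;
// — Repairing a sample —
S = P_τ;
for each (y in Y − Out rejected by P_τ)
    sort D in the order of y;
    if (D rejects y) add y to Out;
    else S = S ∪ P_τ[c_y(P_τ)];
return (S, Out);
```
Fig. 1. The HC algorithm.

**1st phase: learning the weights.** Each round tests a random object against a fresh sample. If an inlier is rejected, the candidates are rewarded according to their prices. All weights also decay at a fixed rate. The value of $m$ is never needed.

**2nd phase: repairing a sample.** The sample of a random round is completed by adding, for each rejected inlier, its nearest missing candidates. The result is always consistent. Every outlier is rejected by the sample and is checked against all of $D$, so the list of outliers is always exact.

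Inequality (1) says that a consistent subset collects a large reward. The next lemma says that the current weights collect little.

**Lemma 2.** Fix $y$ and $\lambda$, and let $P$ be a sample from $\lambda$. Then $\mathbb E\langle\pi_1,\lambda\rangle\le h_k$ and, for every $s\ge0$,
$$\mathbb E\langle g,\lambda\rangle\ \le\ s\,\mathbb E\,c_y(P)+ke^{-s}. \tag{2}$$

*Proof.* List $D\setminus H$ in the order of $y$. Let $p_1,p_2,\ldots<1$ be the weights, and let $\xi_1,\xi_2,\ldots$ be the independent indicators of membership in $P$. Then
$$X_j:=\langle\pi_j,\lambda\rangle=\sum_i p_i\,w(j+\xi_1+\dots+\xi_{i-1}).$$
Let $E_1,\dots,E_k$ be exponential variables of mean one, independent of each other and of the sample. Put $Z_j=\sum_{i=j}^kE_i/i$, with $Z_j=0$ for $j>k$. We claim that
$$\mathbb E(X_j-s)_+\le\mathbb E(Z_j-s)_+\qquad\text{for all }j\ge1\text{ and all real }s. \tag{3}$$

The proof is by induction on the length of the list. If the list is empty or $j>k$, then $X_j=0$ and (3) is clear. Otherwise, write $p=p_1$ and let $X'_j$ be the corresponding variable for the rest of the list. Then
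$$X_j=p/j+\xi_1X'_{j+1}+(1-\xi_1)X'_j .$$
Condition on $\xi_1$, apply the induction hypothesis, and use $Z_j=Z_{j+1}+E_j/j$. This yields
$$\mathbb E(X_j-s)_+\le\mathbb E\,(Z_{j+1}+V/j-s)_+,\qquad V=p+(1-\xi_1)E_j .$$

After conditioning on $Z_{j+1}$, it is enough to check that $\mathbb E(V-u)_+\le\mathbb E(E_j-u)_+$ for all real $u$. For $u\ge p$, the left side is $(1-p)e^{p-u}\le e^{-u}$. For $u<p$, it is $\mathbb EV-u=1-u=\mathbb E(E_j-u)$. This proves (3).

Taking $j=1$ and $s=0$ in (3) gives $\mathbb EX_1\le h_k$.

By Rényi's representation [23], $Z_j$ is distributed as the $j$th largest of $k$ independent exponential variables of mean one. For $s\ge0$, therefore,
$$\sum_{j=1}^k\mathbb E(Z_j-s)_+=k\,\mathbb E(E_1-s)_+=ke^{-s}.$$
Finally, for every outcome of the sample,
$$\langle g,\lambda\rangle=\sum_{j\le c_y(P)}X_j\ \le\ s\,c_y(P)+\sum_{j=1}^k(X_j-s)_+ .$$
Taking expectations proves (2). □

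The analysis of the updates is standard. Write $\lambda_t$ for the weights at the start of round $t$, and $W_t=\sum_a\lambda_t(a)$.

**Lemma 3.** Let $0<\varepsilon\le1$, $\eta=\varepsilon/h_k$, $0<\eta\gamma\le1$, and $T\ge(1+\ln N)/(\eta\gamma\varepsilon)$. Suppose each $g_t$ takes values in $[0,h_k]$ and vanishes where $\lambda_t\ge1$. Then the updates of Figure 1 satisfy
$$\frac1T\sum_{t=1}^Tg_t(a)\le(1+\varepsilon)\gamma\qquad\text{for every }a\in D, \tag{4}$$
$$\frac1T\sum_{t=1}^TW_t\le3\varepsilon+\frac{1+\varepsilon}{\gamma T}\sum_{t=1}^T\langle g_t,\lambda_t\rangle. \tag{5}$$

*Proof.* A weight grows only when it is below 1, and then by a factor of at most $e$. Hence
$$1\ge\ln\lambda_{T+1}(a)=-\ln N+\eta\sum_t\big(g_t(a)-\gamma\big),$$
which gives (4).

Since $e^x\le1+(1+\varepsilon)x$ on $[0,\varepsilon]$,
$$e^{\eta\gamma}W_{t+1}\le W_t+(1+\varepsilon)\eta\langle g_t,\lambda_t\rangle .$$
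Summing over $t$ and using $W_1=1$ gives
$$\eta\gamma\sum_tW_t\le(e^{\eta\gamma}-1)\sum_tW_t\le e+(1+\varepsilon)\eta\sum_t\langle g_t,\lambda_t\rangle.$$
Division by $\eta\gamma T\ge1/\varepsilon$ proves (5). □

**Theorem 2.** For every monotone rule of order $k$ and every $0<\varepsilon\le1$, HC returns a consistent subset $S$ and the exact set of outliers, and
$$\mathbb E|S|\ \le\ (1+5\varepsilon)\Big(2+\ln\frac{nk}{m}\Big)m .$$
Its running time, counting each call to the rule as one step, is polynomial in $n$, $N$, and $1/\varepsilon$. If the rule is distance-based and $Y=D$, the expected number of distance evaluations is
$$O\big(\varepsilon^{-2}nm\log^2n\,\log2k+nz\big).$$

*Proof.* (Size) Let $A$ be a minimum consistent subset and let $c_t=c_{y_t}(P_t)$. By (1) and (4), every run satisfies
$$\frac1T\sum_tc_t\le\sum_{a\in A}\frac1T\sum_tg_t(a)\le\frac{(1+\varepsilon)m}{n}. \tag{6}$$
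The object $y_t$ is uniform and independent of $P_t$. The expected number of candidates added in the second phase is therefore at most
$$\mathbb E\sum_{y\in Y}c_y(P_\tau)=\frac nT\sum_t\mathbb E\,c_t\le(1+\varepsilon)m. \tag{7}$$

Now apply (2) conditionally on $\lambda_t$ and $y_t$, and substitute in (5). With (6), this gives
$$\mathbb E|P_\tau|\le\frac1T\sum_t\mathbb EW_t\le3\varepsilon+(1+\varepsilon)\big((1+\varepsilon)sm+nke^{-s}\big). \tag{8}$$
Choose $s=\ln(nk/m)\ge0$ and add (7) and (8):
$$\mathbb E|S|\le3\varepsilon+(1+\varepsilon)^2(2+s)m\le(1+5\varepsilon)(2+s)m .$$

(Cost) There are polynomially many rounds, each taking polynomial time. Suppose the rule is distance-based and $Y=D$. Testing $y_t$ takes $|P_t|$ evaluations, for an expected total of $O(Tm\log n)$ by (8).

In the first phase, all $n$ distances of an object are computed only when $c_t\ge1$ or a new outlier is found. By (6), this happens at most $2mT/n+z$ times. By (7) and (8), the second phase takes $O(nm\log n+nz)$ expected evaluations. Since $T=O(\varepsilon^{-2}n\log n\log2k)$, the bound follows. □

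The NNDD rule accepts nothing with fewer than $k$ reference objects. Thus $m\ge k$, and a single run achieves the ratio $(1+5\varepsilon)(2+\ln n)$. The dependence on $k$ can be removed for the other rules as well.

**Corollary 1.** For every monotone rule, of any order, a consistent subset of expected size at most $(1+5\varepsilon)(2+\ln n)m$ can be computed in polynomial time.

*Proof.* For each $\kappa\in\{1,\dots,k\}$, run HC with $\kappa$ in place of $k$ in the definitions of $w$ and $\eta$. Deficits are still computed from the given rule, so every run returns a consistent subset. Keep the smallest.

Consider $\kappa=\min\{k,m\}$. For a set $A$ of size $m$, $\kappa$-domination and $k$-domination coincide, so (1) holds for a minimum consistent subset. Lemma 2 holds with $\kappa$ in place of $k$, since now $\pi_j=0$ for $j>\kappa$. The size analysis therefore applies with $s=\ln(n\kappa/m)\in[0,\ln n]$. □

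Corollary 1 is a general covering theorem. Suppose $n$ regular Boolean functions are given by oracles, each with its own known order of the variables. Then the least number of true variables satisfying all of them can be approximated within essentially the set cover ratio. Costs can also be allowed, with a weaker bound.

**Corollary 2.** Suppose the candidates have positive costs. For every monotone rule of order $k$, a consistent subset costing $O(\log 2nk)$ times the optimum can be found in polynomial time with probability at least $1/2$.

*Proof.* Guess the largest cost $u^*$ in an optimal set $A$ and delete all more expensive candidates. Replace each cost by $u_a=\lceil N\,\mathrm{cost}(a)/u^*\rceil\in\{1,\dots,N\}$. Up to scale, this at most doubles the cost of $A$. Guess also $M=\sum_{a\in A}u_a\le N^2$. There are polynomially many guesses.

Run the first phase with $\varepsilon=1$, $\gamma=1/(8nM)$, and $T=\lceil(1+2\ln N)/(\eta\gamma)\rceil$. Start from $\lambda(a)=1/(Nu_a)$, and use $g_t(a)/u_a$ in the update. The proof of Lemma 3 gives (4) with right side $2\gamma u_a$, and (5) with $W_t=\sum_au_a\lambda_t(a)$.

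As in (7), the expected total deficit of $P_\tau$ is at most $2\gamma Mn=1/4$. As in (8), with $s=\ln(16nk)$, its expected cost is at most $3+(4s+1)M$. By Markov's inequality, with probability at least $1/2$ the set $P_\tau$ is consistent and costs at most four times this bound. □

## 5 Limits and Extensions

### 5.1 The number of distance evaluations

The cost in Theorem 2 is nearly optimal as a function of $n$ and $m+z$.

**Theorem 3.** Consider the NNDD rule with $k=2$, $\theta=2$, and any $r$. Suppose a randomized algorithm accesses the objects only through distance evaluations and lists the outliers without error on every metric. For each $1\le q<n$, there is a data set with $m+z\le2q$ on which it makes at least $nq/24$ evaluations in expectation.

*Proof.* Color the objects independently and uniformly with $q$ colors. Put distance 1 between distinct objects of the same color, and distance 3 between objects of different colors. A color used once gives an outlier, and any other color in use needs two reference objects. Hence $m+z\le2q$.

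Fix an object $y$, the other colors, and the random choices of the algorithm. Consider the fictitious run in which $y$ has a new color of its own. That run declares $y$ an outlier. Let $X$ be the first $\lceil q/4\rceil-1$ objects compared with $y$ in it, or all of them if there are fewer.

With probability at least $3/4$, the true color of $y$ does not occur in $X$. Over all the colors, $y$ is an outlier with probability $(1-1/q)^{n-1}\le1/e$. So with probability more than $1/3$, $y$ is an inlier whose color does not occur in $X$.

In that event, the true run agrees with the fictitious one until $y$ is compared for the $\lceil q/4\rceil$th time. This comparison must take place, since otherwise $y$ would be declared an outlier. Each object thus takes part in at least $q/12$ evaluations in expectation, and each evaluation involves two objects. □

### 5.2 The effect of using two passes

The large output of CNNDD on some inputs cannot be cured by a better two-pass algorithm of small memory.

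**Theorem 4.** Consider the NNDD rule with $k=3$ and any $r$. Suppose a two-pass algorithm outputs a consistent subset, or the set of outliers, with probability at least $2/3$. Then its memory and output together take $\Omega(n)$ bits in the worst case. This holds in a known metric space whose objects have $O(\log n)$-bit names, on data sets with $m\le6$ and $z\le1$.

*Proof.* The following pointer chasing bound is used [22], [26]. Alice holds $\varphi:[t]\to[t]$ and Bob holds $\psi:[t]\to[t]$. A four-message protocol in which Alice speaks first, and whose last message gives the parity of $\varphi(\psi(\varphi(\psi(1))))$ with error at most $1/3$, must exchange $\Omega(t)$ bits.

The space has hubs $a(u,i)$ and $b(v)$, each in three copies, and leaves $y(u,i,v)$, where $u,i,v\in[t]$. Distinct hub copies are at distance 1. The leaf $y(u,i,v)$ is at distance 1 from the copies of $b(v)$ and from those of $a(u,i')$ for $i'\ne i$. All other distances between distinct objects are 2.

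Let $\theta=3^{1/r}$. Three reference objects within distance 1 suffice for acceptance. An object with no other object at distance 1 is an outlier.

The stream begins with Alice's objects. These are the copies of $a(u,\varphi(u))$ for all $u$, and of $b(v)$ for all $v$ with $\varphi(v)$ odd. Bob's objects follow, and they are the leaves $y(\psi(1),i,\psi(i))$ for $i\in[t]$. Thus $n=\Theta(t)$.

Put $i^*=\varphi(\psi(1))$. The three copies of $a(\psi(1),i^*)$ accept every object except the leaf of index $i^*$. If $\varphi(\psi(i^*))$ is odd, the copies of $b(\psi(i^*))$ accept that leaf. Otherwise it is an outlier. Hence $m\le6$ and $z\le1$.

The players simulate two passes with three messages, each carrying the memory and the output so far. Bob then checks whether the output subset accepts all his leaves, or whether the list of outliers is empty. This determines the parity, which he announces. □

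### 5.3 Condensing before the parameters are chosen

Tuning $k$, $r$, and $\theta$ normally requires a new condensation for every choice. The price $\pi_1$, however, depends only on the order of the neighbors and not on the rule. This gives a lossy condensation that serves each choice, with a guarantee on unseen objects.

Let $\mu$ be any distribution of test objects, for instance the distribution of the normal class or the uniform distribution on $D$.

**Theorem 5.** Let $\ell\ge1$ and $0<\varepsilon\le1$.

(a) From $\lceil\ell(1+\ln N)/\varepsilon^2\rceil$ independent draws from $\mu$, and without calling any rule, one can compute a random $P\subseteq D$ with $\mathbb E|P|\le(1+4\varepsilon)\ell$ such that, for every fixed $A\subseteq D$ and an independent $y\sim\mu$,
$$\Pr[P\text{ does not }k\text{-dominate }A\text{ at }y]\le(1+\varepsilon)\frac{|A|\,h_k}{\ell}.$$
For every monotone rule of order at most $k$, this also bounds the probability that $A$ accepts $y$ and $P$ rejects it.

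(b) Let $k=4^J$ and $\ell\ge k(J+1)/3$. There are $D$ and $\mu$ in a metric space with the following property. For every random $P\subseteq D$ with $\mathbb E|P|\le\ell$, there are a set $A$ of size $k$ and an NNDD rule of order at most $k$ such that
$$\Pr[A\text{ accepts }y\text{ and }P\text{ rejects }y]\ge\frac{|A|\,h_k}{17\,\ell}.$$

*Proof.* (a) Run the first phase of HC with $\gamma=h_k/\ell$. Draw $y_t$ from $\mu$, set $g_t=\pi_1$ in every round, and return $P_\tau$. By (5) and Lemma 2,
$$\mathbb E|P_\tau|\le3\varepsilon+(1+\varepsilon)h_k/\gamma\le(1+4\varepsilon)\ell .$$
By Lemma 1 and (4), the fraction of rounds in which $P_t$ fails to $k$-dominate $A$ at $y_t$ is at most $(1+\varepsilon)\gamma|A|$. Since $y_t$ is independent of $P_t$, the expectation of this fraction is the probability in the statement.

(b) Take $G=\lceil3\ell/((J+1)k)\rceil$ complete 4-ary trees of height $J$. Let $\mu$ be uniform on their $L=Gk$ leaves, so that $3\ell/(J+1)\le L\le6\ell/(J+1)$. Each node of height $j\in\{0,\dots,J\}$ holds $4^j$ candidates, at distance $\theta_j=1+j/(J+1)$ from the leaves of its subtree. All other distances between distinct objects are 2.

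Each height holds $L$ candidates. At some height $j$, the set $P$ contains at most $\ell/(J+1)\le L/3$ of them in expectation. Call a node *full* if $P$ contains at least two thirds of its candidates. In expectation, at most half of the nodes of height $j$ are full, and the same is then true within some tree.

Let $A$ be the $k$ candidates of height $j$ in that tree. Use the rule with $4^j$ neighbors, $r=\infty$, and threshold $\theta_j$. The set $A$ accepts all $k$ leaves of the tree. The ancestors of a leaf below height $j$ hold fewer than $4^j/3$ candidates, so $P$ accepts the leaf only if its ancestor of height $j$ is full.

The probability in question is therefore at least $k/(2L)\ge k(J+1)/(12\ell)$. The bound $h_k\le1.4(J+1)$ completes the proof. □

Let $\mathrm{fp}(S)$ be the probability that $S$ rejects a normal object. For each monotone rule of order at most $k$, part (a) yields the distribution-free bound
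$$\mathbb E\,\mathrm{fp}(P)\le\min_{A\subseteq D}\Big\{\mathrm{fp}(A)+(1+\varepsilon)\frac{|A|\,h_k}{\ell}\Big\}.$$
Moreover, $P$ rejects everything that $D$ rejects, so its detection rate is never below that of the uncondensed classifier.

## 6 Conclusions

Monotonicity alone makes nearest neighbor data domain descriptions approximable within the set cover ratio. For the NNDD rule, this ratio and a nearly optimal number of distance evaluations are attained by one algorithm, which also finds the outliers exactly. The same harmonic inequality yields a lossy condensation that does not depend on the rule.

The results are theoretical, and the practical behavior of HC has not been measured. Questions for future work include a deterministic algorithm with the same ratio, the best leading constant in the presence of costs, and the number of passes needed to condense a general monotone rule with memory close to $m+z$.
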